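# Instance-Optimal Online Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic online learning with $K$ experts when the learner may abstain at a fixed cost, but then does not see the label. We give an anytime algorithm with regret $O(\Gamma\log T+(\log K)/\Delta)$, where $\Delta$ is the smallest positive gap. The coefficient $\Gamma$ never exceeds the coefficient $1/\Delta$ of the best earlier bounds. It can be arbitrarily smaller, and it can vanish, in which case the regret is bounded. For the zero-one loss, we then determine the exact optimal coefficient of $\log T$ for every expert family and every distribution. Neither result assumes smoothness, a known input distribution, or a unique best expert.

## 1. Introduction

A classifier that may abstain avoids its most expensive mistakes, but it also loses information. A lender who declines to decide on an application, for example, never learns whether the loan would have been repaid. How much must a learner pay for the labels that its best strategy would hide?

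Cortes, DeSalvo, Gentile, Mohri and Yang (2018) formalized this problem. Their main stochastic result (Theorem 4) bounds the regret of their algorithm UCB-GT by

$$O\Big(\mathbb E\Big[\min_{\mathcal C}\sum_{C\in\mathcal C}\frac{\max_{j\in C}\Delta_j}{\min_{j\in C}\Delta_j^2}\log T+K\Big]\Big).\tag{1}$$

Here $\Delta_j$ is the gap of expert $j$, and $\mathcal C$ ranges over the clique coverings shared by the algorithm's feedback graphs.

Stronger bounds follow from work on contextual bandits. Dann et al. (2023) obtain $O(\log K\log T/\Delta)$ when the best expert is unique. The elimination argument of Dudík et al. (2011), with exploration confined to the surviving experts, gives $O(\log(KT)/\Delta)$. We regard this last rate as known and take it as the benchmark. All these bounds charge at least $(\log T)/\Delta$, however few labels the best expert hides.

In Section 3, we replace that term by $\Gamma\log T$, where $\Gamma$ counts only inputs whose hidden labels could affect which expert is best. In Section 4, we prove matching upper and lower bounds on the leading constant. We do so both for arbitrary algorithms and for those that, like UCB-GT, choose their expert without looking at the current input. Appendix A discusses related work and the techniques we borrow. The proofs are in Appendices B and C.

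## 2. Learning Problem

Let $\mathcal X\subseteq\mathbb R^d$. All sets and functions are Borel. There are $K\ge2$ experts $(h_j,r_j)$. Expert $j$ predicts on $A_j=\{x:r_j(x)>0\}$ and abstains elsewhere. Its loss is

$$L_j(x,y)=\ell(y,h_j(x))\,1_{x\in A_j}+c\,1_{x\notin A_j},$$

where $\ell$ takes values in $[0,1]$ and $c\in[0,1]$ is known.

The pairs $(x_t,y_t)\in\mathcal X\times\{\pm1\}$ are i.i.d. from an unknown distribution $\mathcal D$. At round $t$, the learner sees $x_t$, selects an expert $I_t$ and incurs its loss. It sees $y_t$ only if $x_t\in A_{I_t}$, and $o_t$ denotes the indicator of this event.

Write $\mu_j=\mathbb E L_j$, $\mu^*=\min_j\mu_j$ and $\Delta_j=\mu_j-\mu^*$. Let $S^*$ be the set of optimal experts and let $\Delta=\min_{j\notin S^*}\Delta_j$, with $\Delta=1$ if $S^*=[K]$.

A *rule* $\pi$ assigns to each $x$ a distribution $\pi(\cdot|x)$ over experts. Its probability of predicting and its gap are

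$$p_\pi(x)=\sum_j\pi(j|x)1_{A_j}(x),\qquad \Delta_\pi=\mathbb E\sum_j\pi(j|x)L_j(x,y)-\mu^*.$$

Any algorithm amounts to choosing a rule $\pi_t$ from the past, and its regret is $R_T=\sum_{t\le T}\mathbb E\Delta_{\pi_t}$. We call an algorithm *blind* if its rules do not depend on $x$. The algorithms UCB-GT, UCB-NT and EXP3-ABS of Cortes et al. are blind.

## 3. Finite-time setting

### 3.1 Hidden labels

When expert $b$ is played, the loss of expert $j$ is known except on $A_j\setminus A_b$. Let $L_j^b$ equal $0$ on that set and $L_j$ elsewhere. The *optimistic gap*

$$\Delta_j^b=\mathbb E[L_j^b-L_b]\le\mu_j-\mu_b$$

can be estimated by playing $b$ alone. If it is positive, then $j$ can be rejected without buying any hidden label.

For $\kappa\in(0,1]$, let $\mathcal P_\kappa$ be the set of pairs $(b,j)$ with $b\in S^*$, $j\notin S^*$ and $\Delta_j^b<\kappa\Delta$. With $\max\emptyset=0$, define

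$$\Gamma_\kappa=\mathbb E_x\Big[\max\Big\{\frac1{\Delta_j}:(b,j)\in\mathcal P_\kappa,\ x\in A_j\setminus A_b\Big\}\Big],\qquad\Gamma=\Gamma_1.$$

In particular, $\Gamma_\kappa\le\mathbb P(\text{some optimal expert abstains})/\Delta$.

### 3.2 ELIM-ABS algorithm

The following subroutine filters a set $S$ of experts to accuracy $\varepsilon$. It departs from a baseline expert $b$ only about as often as $b$ hides a relevant label.

**Algorithm 1: FILTER$(S,b,\varepsilon,\tau,u)$.** Set $\gamma=\varepsilon/128$ and $n=u/\gamma^2$.

1. Play $b$ for $2u/\tau^2$ rounds. Let $S'$ consist of the $j\in S$ whose average of $L_j^b-L_b$ is at most $\tau$. If there are none, let $S'=S$.
2. Set $q_{1,j}=e^{-u}$ for $j\in S'$. For $t=1,\dots,n$, play $j\in S'$ with probability $q_{t,j}$ (an *exploration draw*), and play $b$ with the remaining probability. Let $P_t$ be the resulting probability of predicting on $x_t$. Set
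$$\hat L_{t,j}=\frac{o_tL_j(x_t,y_t)}{P_t+\gamma}1_{x_t\in A_j}+c\,1_{x_t\notin A_j},\qquad q_{t+1,j}=q_{t,j}\Big(1-\gamma+\frac\gamma2\cdot\frac{1_{x_t\in A_j\setminus A_b}}{P_t+\gamma}\Big).$$
3. With $\hat\mu_j=\frac1n\sum_t\hat L_{t,j}$, return $\{j\in S':\hat\mu_j\le\min_{i\in S'}\hat\mu_i+\varepsilon/2\}$.

The main algorithm first makes each elimination at low confidence. It repeats the elimination at higher confidence later, when a better baseline has made this cheap.

Let $w_0$ be the least element of $\{1,2,4,\dots\}$ that is at least $\log K$. Let $w(M,m)$ be the largest power of two not exceeding $w_0+M-m$.

**Algorithm 2: ELIM-ABS.** Set $S_0=[K]$. In stage $M=1,2,\dots$:

1. Pick any $b_M\in S_{M-1}$.
2. For each level $m=1,\dots,M$ in turn, if $m=M$ or $w(M,m)$ divides $M$, set
$$S_m\leftarrow\mathrm{FILTER}\big(S_{m-1},\,b_M,\,2^{-m},\,2^{-(M+m)/2},\,16\,w(M,m)\big).$$

The algorithm takes $O(K)$ time per round and needs no knowledge of $T$ or $\mathcal D$.

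**Theorem 1.** *There is a universal constant $C_0$ such that, for every $\mathcal D$, every $T\ge1$ and every $\kappa\in(0,1]$, the blind algorithm ELIM-ABS satisfies*

$$R_T\le C_0\min\Big\{\Gamma_\kappa\log T+\frac{\log(K/\kappa)}{\Delta},\ \sqrt{T\log K}\Big\}.$$

Taking $\kappa=1$ recovers the benchmark $O(\log(KT)/\Delta)$. The theorem also implies (1). Indeed, a set containing an expert of gap $\Delta$ contributes at least $(\log T)/\Delta$ to (1), and (1) is trivial when $K>T$.

**Corollary 1.** *If $\Delta_j^b\ge\kappa\Delta$ for all $b\in S^*$ and $j\notin S^*$, then $\sup_TR_T\le C_0\log(K/\kappa)/\Delta$.*

The additive term cannot be removed, even when $\Gamma=0$.

**Proposition 1.** *Let $K\ge64$, $\Delta\le1/2$ and $T\ge(\log K)/\Delta^2$. There are $K$ experts that never abstain such that every algorithm has $R_T\ge\log(K/4)/(64\Delta)$ on some distribution with gap $\Delta$.*

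## 4. Asymptotic setting

In this section, $\ell$ is the zero-one loss, no $h_j$ takes the value zero, and $0<c<1$. Define

$$\eta(x)=\mathbb P(y=1|x),\qquad\theta_j(x)=\mathbb P(yh_j(x)<0\,|\,x),\qquad\bar L_j(x)=\mathbb E[L_j|x].$$

We write $\mathrm{kl}$ for the Bernoulli relative entropy, and $\mu_j(\eta')$ for the mean loss of $j$ when $\eta$ is replaced by $\eta'$. An algorithm is *consistent* if, for every $\mathcal D$ and $\alpha>0$, we have $R_T\le T^\alpha$ for all large $T$.

### 4.1 Lower bounds

**Blind algorithms.** Let $H_0$ be the set where all optimal experts abstain. Call $\eta'$ an *alternative* if $\eta'=\eta$ outside $H_0$, $\mathrm{kl}(\eta,\eta')$ is bounded, and $\min_j\mu_j(\eta')<\mu^*$. Define

$$C_{\rm blind}=\inf\Big\{\sum_{i\notin S^*}a_i\Delta_i:\ a\ge0,\ \sum_{i\notin S^*}a_i\,\mathbb E[1_{A_i}\mathrm{kl}(\eta,\eta')]\ge1\text{ for all alternatives }\eta'\Big\}.$$

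This is finite, since $a_i=\Delta_i^{-2}$ is feasible by Pinsker's inequality.

**Arbitrary algorithms.** The smallest mean loss of any rule is $\mu^\circ=\mathbb E\min_j\bar L_j(x)$. If $\mu^\circ<\mu^*$, the optimal regret turns out to be negative and linear in $T$.

Suppose that $\mu^\circ=\mu^*$. On $\mathcal X_+=\bigcup_jA_j$, define the price of a label by

$$g(x)=\min_{j:\,x\in A_j}\bar L_j(x)-\min_j\bar L_j(x),$$

and set $g=0$ elsewhere. Let $H=\{g>0\}$. Let $J$ be the set of suboptimal experts $j$ with $\bar L_j=\min_i\bar L_i$ almost surely outside $H$. The relevant constant is the value of a packing linear program:

$$C_{\rm all}=\sup\Big\{\sum_{j\in J}\beta_j:\ \beta\ge0,\ \sum_{j\in J}\beta_j1_{A_j}\mathrm{kl}(\theta_j,c)\le g\ \text{ a.s. on }H\Big\}.$$

This is finite, since for each $j\in J$ the set $A_j\cap H$ has positive probability and $\theta_j>c$ on it.

**Theorem 2.** *For every $\mathcal D$, each consistent blind algorithm satisfies $\liminf_T R_T/\log T\ge C_{\rm blind}$. If $\mu^\circ=\mu^*$, each consistent algorithm satisfies $\liminf_T R_T/\log T\ge C_{\rm all}$.*

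As an example, take two experts that make identical predictions outside a set of probability $p$. On that set, the first abstains and the second errs with constant probability $\theta>c$. Then

$$\frac1\Delta=\frac1{p(\theta-c)},\qquad\Gamma=\frac1{\theta-c},\qquad C_{\rm all}=C_{\rm blind}=\frac{\theta-c}{\mathrm{kl}(\theta,c)}\ge c(1-c)\,\Gamma.$$

Here Theorem 1 improves the earlier coefficient of $\log T$ by the unbounded factor $1/p$. For fixed $c$, it is tight up to a constant.

Theorem 2 also gives a converse to Corollary 1. If $b$ is the unique best expert and some $\Delta_j^b$ is negative, then an alternative exists, so $C_{\rm blind}>0$.

### 4.2 BET-ABS algorithm

The alternatives form a nonparametric family, so we avoid testing against them one at a time. We instead place a single bet against each expert.

A *plan* consists of a length $s\in\mathbb N$, a rule $\pi$, an expert $b$, and, for each $j$, functions $\lambda_j:\mathcal X\to[0,\frac12]$ and $f_j:\mathcal X\times\{\pm1\}\to(0,\infty)$ with $\log f_j$ bounded. A round played with $\pi$ yields the observable payoff

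$$B_j=f_j(x,y)^{o}\ \min_{y'=\pm1}\frac{1+\lambda_j(x)(L_j-L_b)(x,y')}{1+p_\pi(x)(f_j(x,y')-1)},$$

where $o$ indicates that the label was seen. By construction,

$$\mathbb E[B_j\mid x,y]\le1+\lambda_j(x)(L_j-L_b)(x,y).\tag{2}$$

The *cost* of the plan is $s\Delta_\pi$, and its *growth* against $j$ is $s\,\mathbb E\log B_j$. A plan is *blind* if $\pi$ and all $\lambda_j$ are constant in $x$. It is *simple* if its functions take finitely many rational values, on sets in the algebra generated by dyadic cubes.

There are countably many simple plans. Assign them distinct integer indices, each at least $s(1+\max_j\|\log B_j\|_\infty)$. The *dictionary* of epoch $k$ consists of the simple plans with index at most $\log k$. The blind version of the algorithm keeps only the blind plans.

In a *probe*, the learner plays a uniformly random expert. On $\mathcal X_+$, this reveals the label with known probability at least $1/K$. Outside $\mathcal X_+$, no loss or payoff depends on the label. Importance weighting therefore gives unbiased estimates of all mean losses and growths, and plug-in estimates of gaps and costs.

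**Algorithm 3: BET-ABS.** Start with wealth $W_j=1$ for each $j$. Epoch $k=1,2,\dots$ has $\lceil e^k\rceil$ rounds and tolerance $\delta_k=k^{-1/8}$.

1. If $k$ is a square, make one probe. Compute estimates from the $\lfloor\sqrt k\rfloor$ probes made in this step so far.
2. If some dictionary rule has $\hat\Delta_\pi<-\delta_k$, take the one minimizing $\hat\Delta_\pi$ and re-estimate its gap from $k^2$ fresh probes. If the estimate is again below $-\delta_k$, play this rule for the rest of the epoch.
3. Consider the dictionary plans whose estimated growth is at least $1+2\delta_k$ against every $j$ with $\hat\Delta_j>\delta_k$. If there are any, play one of least estimated cost for its $s$ rounds, multiplying each $W_j$ by its payoffs.
4. For the rest of the epoch, run a fresh copy of ELIM-ABS on $\{j:W_j<k^2e^k\}$, or on $[K]$ if that set is empty.

**Theorem 3.** *For every $\mathcal D$, the blind version of BET-ABS satisfies $\lim_T R_T/\log T=C_{\rm blind}$. The unrestricted version satisfies*

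$$\lim_{T\to\infty}\frac{R_T}{\log T}=C_{\rm all}\quad\text{if }\mu^\circ=\mu^*,\qquad\qquad\lim_{T\to\infty}\frac{R_T}{T}=\mu^\circ-\mu^*\quad\text{if }\mu^\circ<\mu^*.$$

All three limits are optimal. The first two match Theorem 2, and every algorithm has $R_T\ge T(\mu^\circ-\mu^*)$.

## 5. Conclusion

The logarithmic part of the regret of learning with abstention is the price of the hidden labels that could overturn the best expert. ELIM-ABS bounds this price at every horizon, and BET-ABS pays exactly the optimal price in the limit. BET-ABS is not meant to be practical, and its convergence is not uniform in $\mathcal D$. We leave open whether a single efficient algorithm can satisfy both Theorems 1 and 3.

## References

- *Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.* arXiv:2612.15875, 2026.
- Auer, P. and Ortner, R. UCB revisited. *Period. Math. Hungar.*, 2010.
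- Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Yang, S. Online learning with abstention. *ICML*, 2018.
- Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Yang, S. Online learning with sleeping experts and feedback graphs. *ICML*, 2019.
- Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Zhang, N. Online learning with dependent stochastic feedback graphs. *ICML*, 2020.
- Dann, C., Wei, C.-Y., and Zimmert, J. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.
- Dong, K. and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.
- Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L., and Zhang, T. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- Foster, D., Rakhlin, A., Simchi-Levi, D., and Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning. *COLT*, 2021.
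- Girard, S. et al. Fast best-in-class regret for contextual bandits. arXiv:2510.15483, 2025.
- Graves, T. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- Hao, B., Lattimore, T., and Szepesvári, C. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.
- Honda, J. and Takemura, A. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- Karampatziakis, N., Mineiro, P., and Ramdas, A. Off-policy confidence sequences. *ICML*, 2021.
- Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.
- Komiyama, J., Honda, J., and Nakagawa, H. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. *NIPS*, 2015.
- Lattimore, T. and Szepesvári, C. The end of optimism? *AISTATS*, 2017.
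- Li, Z., Ratliff, L., Nassif, H., Jamieson, K., and Jain, L. Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*, 2022.
- Luenberger, D. *Optimization by Vector Space Methods.* Wiley, 1969.
- Mourtada, J. and Gaïffas, S. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*, 2019.
- Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

## A. Further Related Work

Cortes et al. (2019, 2020) extend the feedback-graph approach to sleeping experts and to graphs that depend on the losses. For contextual bandits, instance-dependent results cover regret under realizability (Foster et al., 2021), regret under margin-type conditions (Girard et al., 2025), and PAC sample complexity (Li et al., 2022). Hao et al. (2020) obtain exact constants, and sometimes sub-logarithmic regret, in linear models. Proposition 1 adapts a full-information lower bound of Mourtada and Gaïffas (2019) to learners that see the input.

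Theorem 2 uses the change-of-measure method of Graves and Lai (1997). Matching algorithms are known for finite partial monitoring (Komiyama et al., 2015), and for finitely many decisions with a unique optimum in a regular model class (Dong and Ma, 2023). These results do not cover arbitrary measurable $\eta$, infinitely many rules, or ties.

ELIM-ABS borrows several ideas:

- Setting hidden losses to zero comes from UCB-GT.
- Elimination with variance-balancing exploration comes from Dudík et al. (2011).
- The denominator $P_t+\gamma$ is implicit exploration (Kocák et al., 2014).
- The update of $q$ is an unnormalized form of Soft-Bayes (Orseau et al., 2017).
- Confidence levels that depend on the accuracy appear in Auer and Ortner (2010), and play centered on a candidate appears in Dann et al. (2023).

BET-ABS follows the estimate, test and fall back scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). The duality between relative entropy and betting is used by Honda and Takemura (2010), and importance-weighted bets by Karampatziakis et al. (2021). The preprint arXiv:2612.15875 relates log-optimal bets to optimal regret for bandits without contexts.

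## B. Additional material for the finite-time setting

### B.1 Analysis of FILTER

**Lemma 1.** *Let $u\ge\log(2K)$, $\varepsilon\le1$ and $S\cap S^*\neq\emptyset$. The following hold conditionally on the past.*

*(a) With probability at least $1-5Ke^{-u}$, the output meets $S^*$ and contains only experts with $\Delta_j\le\varepsilon$.*

*(b) Let $U$ be the union of the sets $A_j\setminus A_b$ over $j\in S\setminus S^*$ with $\Delta_j^b\le2\tau$. The expected number of exploration draws of suboptimal experts is at most $n(\mathbb P(U)+2Ke^{-u})$.*

*Proof.* Optimal experts have $\Delta_j^b\le0$. By Hoeffding's inequality, with probability at least $1-Ke^{-u}$, Step 1 keeps all optimal members of $S$ and removes all $j$ with $\Delta_j^b>2\tau$.

If $x_t\notin A_b$, then $P_t=\sum_jq_{t,j}1_{A_j}(x_t)$. Hence the total weight of any $V\subseteq S'$ satisfies

$$q_{t+1}(V)\le(1-\gamma)q_t(V)+\tfrac\gamma2\,1\big\{x_t\in\textstyle\bigcup_{j\in V}(A_j\setminus A_b)\big\}.\tag{3}$$

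In particular, $q_t(S')\le1/2$ always holds, so the sampling is well defined.

When Step 1 succeeds, summing (3) for $V=S'\setminus S^*$ gives

$$\sum_tq_t(V)\le Ke^{-u}/\gamma+\sum_t1_U(x_t).$$

When Step 1 fails, there are at most $n$ draws. Since $1/\gamma\le n$, this proves (b).

For (a), fix $j\in S'$ and put $z_t=1_{x_t\in A_j\setminus A_b}/(P_t+\gamma)$. Since $\gamma z_t\le1$,

$$\log(1-\gamma+\gamma z_t/2)\ge\log(1-\gamma)+\log(1+\gamma z_t/2)\ge-2\gamma+\gamma z_t/4.$$

The left side sums to $\log(q_{n+1,j}/q_{1,j})\le u$. Therefore $\sum_tz_t\le8n+4u/\gamma\le10n$. Also, $P_t\ge1/2$ whenever $x_t\in A_b$. So the quantities $v_t=1_{x_t\in A_j}/(P_t+\gamma)$ satisfy $\sum_tv_t\le12n$ on every sample path.

Let $\tilde L_t$ be the mean of $\hat L_{t,j}$ given the past and $(x_t,y_t)$. The bias satisfies $|\tilde L_t-L_j(x_t,y_t)|\le\gamma v_t$.

The difference $X_t=\hat L_{t,j}-\tilde L_t$ has $|X_t|\le1/\gamma$ and conditional variance at most $v_t$. Thus $\exp(\pm\gamma\sum X_t-\gamma^2\sum v_t)$ are supermartingales. With probability at least $1-2e^{-u}$,

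$$\Big|\sum_tX_t\Big|\le12\gamma n+u/\gamma=13\gamma n.$$

By Hoeffding's inequality, the average of $L_j(x_t,y_t)$ is within $\gamma$ of $\mu_j$ with probability at least $1-2e^{-2u}$. Adding the three errors gives $|\hat\mu_j-\mu_j|\le26\gamma<\varepsilon/4$. A union bound over $j$ and Step 1 proves (a). $\square$

### B.2 Proof of Theorem 1

All implied constants are universal. The algorithm is blind, so $R_T=\sum_t\mathbb E\Delta_{I_t}$. We may therefore bound the regret up to the end of the stage $M_T$ that contains round $T$.

Let $m^*$ be the least integer with $2^{-m^*}<\Delta$, so that $2^{m^*}\le2/\Delta$. Put $\bar m=\min(m^*,M_T)$.

**The schedule.** The schedule is deterministic and has three properties.

(i) If level $m$ is called in a stage, so is every later level of that stage. Thus each stored $S_m$ was computed from the stored $S_{m-1}$.

(ii) For fixed $m$, the function $w(\cdot,m)$ takes each value $w=w_0,2w_0,\dots$ on $w$ consecutive stages, exactly one of which is a multiple of $w$. Hence the values of $w$ over all calls at level $m$ up to stage $M$ sum to at most $3(w_0+M-m)$. The latest of these calls has $u\ge8w(M,m)\ge4(w_0+M-m)$.

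(iii) Stage $M$ has at least $w_04^M$ rounds, and at most

$$O\Big(\sum_{m\le M}(w_0+M-m)2^{M+m}\Big)=O(w_04^M).$$

In particular, $M_T\le1+\log T$.

**Failures and baselines.** Say that a call *fails* if its input meets $S^*$ but the conclusion of Lemma 1(a) is false. Let $F_{M,i}$ be the event that the latest call at level $i$ up to stage $M$ fails. By (ii),

$$\mathbb P(F_{M,i})\le5Ke^{-4(w_0+M-i)}\le16^{-(M-i)}.$$

Put $Z_M=\sum_{i\le\min(M,m^*)}2^{1-i}1_{F_{M,i}}$. Summing geometric series gives

$$\sum_{M\le M_T}w_04^M\,\mathbb EZ_M=O(w_02^{\bar m}).\tag{4}$$

A call at stage $M$ and level $m$ is *regular* if no $F_{M,i}$ with $i<m$ occurs. This is determined before the call begins.

If the first failure is at level $i$, then by (i) all later sets lie in $S_{i-1}$. The gaps in $S_{i-1}$ are at most $2^{1-i}$, and they are zero if $i>m^*$. So the exploration draws of an irregular call have gap at most $Z_M$. By (iii) and (4), these draws cost $O(w_02^{\bar m})$ in total.

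The same reasoning gives $\Delta_{b_{M+1}}\le Z_M+2^{-M}1_{M<m^*}$. Hence

$$\sum_{M\le M_T}w_04^M\,\mathbb E\Delta_{b_M}=O(w_02^{\bar m}),\tag{5}$$

which bounds the cost of all baseline plays. Note that $w_02^{\bar m}=O((\log K)/\Delta)$.

**Regular calls.** The input of a regular call at level $m$ meets $S^*$ and has gaps at most $2^{1-m}$. Its exploration draws cost nothing if $m>m^*$, and they always cost at most $2^{1-m}n=O(w2^m)$. Over stage $M$, these costs sum to $O(w_02^M)$.

It follows that $R_T=O(w_02^{M_T})$. By (iii), this is $O(\sqrt{T\log K})$ when $M_T\ge2$. When $M_T=1$, the same bound follows from $R_T\le T=O(w_0)$.

For the gap-dependent bound, we divide the regular calls at levels $m\le m^*$ into three groups.

*Calls with a suboptimal baseline.* Stages $M\le m^*$ contribute $O(w_02^{m^*})$. For $M>m^*$ we have $w_02^M\le w_04^M\Delta_{b_M}$, so (5) applies.

*Calls with $2\tau\ge\kappa\Delta$.* These satisfy $M-m\le2(m^*-m)+2\log_2(2/\kappa)$. By (ii), they contribute

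$$O\Big(\sum_{m\le m^*}2^m\big(w_0+m^*-m+\log(2/\kappa)\big)\Big)=O\Big(\frac{\log(K/\kappa)}\Delta\Big).$$

*All other calls.* Let $U_m$ be the union of $A_j\setminus A_b$ over the pairs $(b,j)\in\mathcal P_\kappa$ with $\Delta_j\le2^{1-m}$. By Lemma 1(b), such a call has expected cost

$$O\big(w2^m(\mathbb P(U_m)+Ke^{-16w})\big).$$

Each value of $w$ occurs at most twice per level, so the terms involving $Ke^{-16w}$ sum to $O(2^{m^*})$. By (ii), the remaining terms sum to $O\big((w_0+M_T)\sum_m2^m\mathbb P(U_m)\big)$.

Summing a geometric series at each $x$ gives $\sum_m2^m\mathbb P(U_m)\le4\Gamma_\kappa$. Since $\Gamma_\kappa\le1/\Delta$, this group contributes $O(\Gamma_\kappa\log T+(\log K)/\Delta)$. $\square$

### B.3 Proof of Proposition 1

Let $x$ be uniform on $\{\pm1\}^K$ and let $h_j(x)=x_j$. Draw $j^*$ uniformly, and let $y=x_{j^*}$ with probability $\frac12+\Delta$.

A rule with mean prediction $\varphi(x)\in[-1,1]$ has gap $\Delta(1-\mathbb E[\varphi x_{j^*}])\ge0$. By Bessel's inequality, at most four indices satisfy $\mathbb E[\varphi x_j]\ge\frac12$.

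Let $\rho_t$ be the probability that $j^*$ is one of these indices at round $t$. If the labels were fair coins, this probability would be at most $4/K$. Each round adds at most $4\Delta^2$ to the relative entropy from that model. Data processing then gives

$$\rho_t\log(K/4)\le4(t-1)\Delta^2+\log2.$$

So $\rho_t\le\frac12$ whenever $t-1\le\log(K/4)/(16\Delta^2)$. Each such round costs at least $\Delta/4$ on average over $j^*$. $\square$

## C. Additional material for the asymptotic setting

### C.1 Proof of Theorem 2

Let $N_T(x)=\sum_{t\le T}\mathbb E\,p_{\pi_t}(x)$, where the expectation is over the history. Primes denote quantities computed under $\eta'$.

**Lemma 2.** *Suppose that $\eta'=\eta$ outside a set $G$ and that $\delta=\mu^*-\min_j\mu_j(\eta')>0$. Let $\Pi$ be a class of rules such that:*

- *$\Delta_\pi\ge0$ and $\Delta'_\pi\ge0$ for all $\pi\in\Pi$;*
- *$\mathbb E[p_\pi1_G]\to0$ uniformly over $\Pi$ as $\Delta_\pi\to0$.*

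*Then every consistent algorithm using rules in $\Pi$ satisfies $\mathbb E[N_T\,\mathrm{kl}(\eta,\eta')]\ge(1-o(1))\log T$.*

*Proof.* The mean loss of $\pi$ changes by at most $\mathbb E[p_\pi1_G]$ when $\eta$ is replaced by $\eta'$. So $\Delta'_\pi\ge\delta-\mathbb E[p_\pi1_G]$. Hence there is $\alpha>0$ with $\Delta_\pi+\Delta'_\pi\ge\alpha$ throughout $\Pi$.

Let $F=\{\sum_t\Delta_{\pi_t}\ge\alpha T/2\}$. The Bretagnolle–Huber inequality $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ and the chain rule give

$$R_T+R'_T\ge\frac{\alpha T}2\big(\mathbb P(F)+\mathbb P'(F^c)\big)\ge\frac{\alpha T}4\exp\big(-\mathbb E[N_T\,\mathrm{kl}(\eta,\eta')]\big).$$

By consistency, the left side is at most $T^{o(1)}$. $\square$

**Blind algorithms.** A rule that does not depend on $x$ satisfies $\mathbb E[p_\pi1_{H_0}]\le\Delta_\pi/\Delta$. So Lemma 2 applies to every alternative.

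For $i\notin S^*$, let $a_{T,i}$ be the expected number of plays of $i$ divided by $\log T$. If $\liminf R_T/\log T$ is finite, choose a subsequence attaining it along which $a_T$ converges. By Lemma 2, the limit is feasible for the program defining $C_{\rm blind}$.

**Arbitrary algorithms.** Assume $\mu^\circ=\mu^*$, so that $\Delta_\pi\ge\mathbb E[p_\pi g]$. For every $\alpha>0$,

$$\mathbb E[p_\pi1_H]\le\mathbb P(0<g\le\alpha)+\Delta_\pi/\alpha.$$

This verifies the second condition of Lemma 2 with $G=H$.

Fix $j\in J$ and $\varepsilon>0$. Define $\eta'$ by changing the error probability of $j$ on $A_j\cap H$ to the value $\theta'(x)<c$ with $\mathrm{kl}(\theta_j,\theta')=(1+\varepsilon)\mathrm{kl}(\theta_j,c)$. Then $\mu_j(\eta')<\mu^*$.

Under $\eta'$, expert $j$ is pointwise optimal almost surely. This is clear outside $A_j\cap H$. On that set, $j$ beats abstention. If another expert predicts the opposite label there, then $\theta_j>c$ and $1-\theta_j>c$. Hence $\theta'<c<\frac12$, and $j$ beats that expert too.

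Therefore $\Delta'_\pi\ge0$ for all rules, and Lemma 2 applies. For any feasible $\beta$,

$$R_T\ge\mathbb E[N_Tg]\ge\sum_{j\in J}\beta_j\,\mathbb E[N_T1_{A_j\cap H}\mathrm{kl}(\theta_j,c)]\ge\frac{1-o(1)}{1+\varepsilon}\sum_{j\in J}\beta_j\log T.$$

Let $\varepsilon\to0$ and take the supremum over $\beta$. $\square$

### C.2 Existence of near-optimal plans

**Lemma 3.** *For every $\varepsilon>0$, some simple blind plan has cost at most $C_{\rm blind}+\varepsilon$ and growth greater than $1$ against every suboptimal expert. If $\mu^\circ=\mu^*$, some simple plan has this growth and cost at most $C_{\rm all}+\varepsilon$.*

We use the Lagrange multiplier theorem (Luenberger, 1969, §8.3). If a convex program with finitely many inequality constraints has a finite value and a strictly feasible point, then its value equals the infimum of the Lagrangian for some nonnegative multipliers.

*Proof.* Fix $b\in S^*$. Write $D_j=L_j-L_b$ and $\bar D_j(x,v)=vD_j(x,1)+(1-v)D_j(x,-1)$. For bounded functions $\nu,\lambda\ge0$, define

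$$\Phi_j(\nu,\lambda)=\mathbb E\min_{v\in[0,1]}\big\{\nu(x)\,\mathrm{kl}(\eta(x),v)+\lambda(x)\bar D_j(x,v)\big\},$$

with $0\cdot\infty=0$. The slope of $\bar D_j$ in $v$ is at most $2$ in absolute value. So, where $\nu>0$, Pinsker's inequality gives

$$\min_v\{\nu\,\mathrm{kl}(\eta,v)+\lambda\bar D_j(x,v)\}\ge\lambda\bar D_j(x,\eta)-\frac{\lambda^2}{2\nu}.\tag{6}$$

**Step 1: from $\Phi$ to a plan.** Suppose that $\nu=\rho p_\pi$ for a rule $\pi$ and a number $\rho>0$, and that $\Phi_j(\nu,\lambda_j)>1$ for all $j\notin S^*$. We construct a plan with cost $\rho\Delta_\pi$ and growth above $1$ against each such $j$.

For $f=(f_{+1},f_{-1})\in(0,\infty)^2$, put

$$\psi_j(x,f)=\nu\,\mathbb E[\log f_y|x]+\min_{y'}\big\{\lambda_jD_j(x,y')-\nu(f_{y'}-1)\big\}.$$

Write the minimum over $y'$ as a minimum over the mixing weight $v\in[0,1]$. The resulting expression is continuous, concave in $f$ and affine in $v$. By Sion's minimax theorem, $\sup_f$ and $\min_v$ commute. For fixed $v$, the supremum over $f$ is $\nu\,\mathrm{kl}(\eta,v)+\lambda_j\bar D_j(x,v)$. Thus $\mathbb E\sup_f\psi_j=\Phi_j(\nu,\lambda_j)>1$.

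Enumerate the positive rational pairs, starting with $(1,1)$. At each $x$, let $f_j(x,\cdot)$ be the best of the first $N$ pairs. By monotone convergence, $\mathbb E\psi_j(x,f_j)>1$ for large $N$.

For a large integer $s$, use the rule that follows $\pi$ with probability $\rho/s$ and otherwise plays $b$. The cost is $\rho\Delta_\pi$, and the probability of predicting satisfies $p\ge\nu/s$. Against $j$, use the functions

$$\lambda_j/s\qquad\text{and}\qquad1+\frac{\nu}{sp}(f_j-1),$$

with the latter equal to $1$ where $p=0$. Concavity of the logarithm and a Taylor expansion give, uniformly in $x$,

$$s\,\mathbb E[\log B_j|x]\ge\nu\,\mathbb E[\log f_j|x]+s\min_{y'}\log\frac{1+\lambda_jD_j(x,y')/s}{1+\nu(f_j(x,y')-1)/s}=\psi_j(x,f_j)+O(1/s).$$

So the growth exceeds $1$ for large $s$. Against optimal experts, use $\lambda_j=0$ and $f_j=1$.

Finally, approximate the functions of this plan almost surely by those of simple plans, keeping $\log f_j$ uniformly bounded. Costs and growths converge by dominated convergence. If $\pi$ and the $\lambda_j$ are constant in $x$, all these plans can be taken blind.

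**Step 2: arbitrary plans.** Put $k_j=1_{A_j\cap H}\mathrm{kl}(\theta_j,c)$. Let $V$ be the infimum of $\mathbb E[\nu g]$ over bounded $\nu\ge0$ supported on $H$ with $\mathbb E[\nu k_j]\ge1$ for all $j\in J$.

A large multiple of $1_H$ is strictly feasible. So there is $\beta\ge0$ such that

$$\sum_{j\in J}\beta_j+\mathbb E\Big[\nu\Big(g-\sum_{j\in J}\beta_jk_j\Big)\Big]\ge V$$

for all bounded $\nu\ge0$ supported on $H$. This forces $\sum_j\beta_jk_j\le g$ almost surely and $\sum_j\beta_j\ge V$. Hence $V\le C_{\rm all}$. Choose $\nu_0$ with $\mathbb E[\nu_0g]<C_{\rm all}+\varepsilon$ and $\mathbb E[\nu_0k_j]>1$ for all $j\in J$.

For large $\rho$, define $\pi$ as follows. It plays a best predicting expert with probability $\nu_0/\rho$ on $H$, and with probability $1$ on $\mathcal X_+\setminus H$. Otherwise it plays $b$, which abstains almost surely on $H$.

Then $\rho\Delta_\pi=\mathbb E[\nu_0g]$. The function $\nu=\rho p_\pi$ equals $\nu_0$ on $H$ and $\rho$ on $\mathcal X_+\setminus H$. There are two kinds of suboptimal expert.

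- For $j\in J$, take $\lambda_j=1_{A_j\cap H}\,\nu_0(\theta_j-c)/(c(1-c))$. On $A_j\cap H$, the convex function $\theta\mapsto\nu_0\mathrm{kl}(\theta_j,\theta)+\lambda_j(\theta-c)$ has derivative zero at $c$. So $\Phi_j=\mathbb E[\nu_0k_j]>1$.
- For $j\notin J\cup S^*$, the number $d=\mathbb E[D_j1_{\mathcal X_+\setminus H}]$ is positive. Take $\lambda_j=(2/d)1_{\mathcal X_+\setminus H}$. By (6), $\Phi_j\ge2-2/(d^2\rho)$, which exceeds $1$ for large $\rho$.

Step 1 now gives the required plan.

**Step 3: blind plans.** Let $a$ be feasible and nearly optimal for $C_{\rm blind}$, and let $\alpha>0$ be small. Put $a'_i=(1+\alpha)a_i+\alpha$ for $i\notin S^*$, and $a'_i=N$ for $i\in S^*$. Take $\rho=\sum_ia'_i$ and $\pi=a'/\rho$.

For every $N$, the cost is $\rho\Delta_\pi=\sum_ia'_i\Delta_i<C_{\rm blind}+\varepsilon$. The function $\nu=\sum_ia'_i1_{A_i}$ is at least $N$ outside $H_0$, and does not depend on $N$ on $H_0$.

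Fix $j\notin S^*$. Put $G=A_j\cap H_0$ and $d_j=\Delta_j-\mathbb E[\theta_j1_G]$. For a constant $\lambda$, inequality (6) gives $\Phi_j(\nu,\lambda)\ge\phi(\lambda)-\lambda^2/(2N)$, where

$$\phi(\lambda)=\lambda d_j+\mathbb E\Big[1_G\min_{\theta\in[0,1]}\{\nu\,\mathrm{kl}(\theta_j,\theta)+\lambda\theta\}\Big].$$

It suffices to find $\lambda$ with $\phi(\lambda)>1$, and then to take $N$ large and apply Step 1.

- If $d_j>0$, any large $\lambda$ works.
- If $d_j=0$, then $\theta_j>0$ on a non-null part of $G$. There $\nu\ge\alpha$, so the minimum increases to infinity with $\lambda$. By monotone convergence, $\phi(\lambda)\to\infty$.
- If $d_j<0$, we use the following convex program.

Minimize $\mathbb E[1_G\nu\,\mathrm{kl}(\theta_j,\theta)]$ over functions $\theta:G\to[0,1]$ with bounded $\mathrm{kl}(\theta_j,\theta)$, subject to $d_j+\mathbb E[1_G\theta]\le0$. A small multiple of $\theta_j$ is strictly feasible. Every strictly feasible point defines an alternative, so its objective is at least $1+\alpha$. By convexity, the same holds for every feasible point.

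For some $\lambda\ge0$, the infimum of the Lagrangian is therefore at least $1+\alpha$. This infimum equals $\phi(\lambda)$. Indeed, mixing the pointwise minimizer with a small amount of $\theta_j$ makes its relative entropy bounded, and increases the Lagrangian arbitrarily little. $\square$

### C.3 Proof of Theorem 3

Here implied constants may depend on $\mathcal D$ and the experts. Call a sequence of events *rare* if its probabilities decay faster than every power of $k$.

Let $\mathcal G_k$ be the event that all gap, cost and growth estimates in Step 1 of epoch $k$ are accurate to within $\delta_k$. These estimates are built from $O(\log k)$ averages, each of $\lfloor\sqrt k\rfloor$ independent terms of size $O(\log k)$. By Hoeffding's inequality, $\mathcal G_k^c$ is rare. Similarly, the fresh estimate in Step 2 errs by more than $\delta_k$ with probability $\exp(-\Omega(k^{7/4}))$.

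**The logarithmic cases.** Consider the blind version with $C=C_{\rm blind}$, or the unrestricted version with $\mu^\circ=\mu^*$ and $C=C_{\rm all}$. Every rule used then has a nonnegative gap. So we may bound the regret over complete epochs, of which there are at most $1+\log T$.

*Steps 1 and 2.* Step 1 costs $O(\sqrt{\log T})$. Step 2 is skipped on $\mathcal G_k$, and it commits only if its fresh estimate errs by more than $\delta_k$. Its total cost is at most

$$\sum_k\big(k^2\,\mathbb P(\mathcal G_k^c)+\lceil e^k\rceil e^{-\Omega(k^{7/4})}\big)<\infty.$$

*Step 3.* Fix a plan from Lemma 3. For large $k$, on $\mathcal G_k$, the set $\{j:\hat\Delta_j>\delta_k\}$ equals $[K]\setminus S^*$, and the fixed plan is eligible. The selected plan then has cost at most $C+\varepsilon+2\delta_k$. Its growth against each suboptimal expert is at least $1+\delta_k$.

Outside $\mathcal G_k$, the step costs at most $\log k$. So its total cost is at most $(C+\varepsilon+o(1))\log T$.

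*Step 4.* Fix $j^*\in S^*$. By (2), $W_{j^*}$ is a nonnegative supermartingale. In the blind case, this holds because $\lambda_{j^*}$ is constant and $\mu_{j^*}\le\mu_b$. In the other case, it holds because $\bar L_{j^*}\le\bar L_b$ almost surely.

By Markov's inequality, $j^*$ is excluded in epoch $k$ with probability at most $k^{-2}e^{-k}$. These events cost $O(1)$ in total.

Now fix $j\notin S^*$. The increment of $\log W_j$ in epoch $i$ is at most $\log i$ in absolute value. For large $i$, its conditional mean given the history before Step 3 is at least $1+\delta_i$ on $\mathcal G_i$. By Azuma's inequality and a union bound over $\sqrt k<i\le k$, the following holds in epoch $k$ outside a rare event:

$$\log W_j\ge(k-\sqrt k)(1+\delta_k)-\sqrt k\log k-k^{3/4}.$$

Since $k\delta_k=k^{7/8}$, the right side exceeds $k+2\log k$ for large $k$. So the survival of any suboptimal expert is rare.

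Given that $j^*$ survives, Step 4 costs nothing outside this rare event. On the event, it costs $O(k)$ by Theorem 1. Its total cost is therefore $O(1)$.

Adding the four steps and letting $\varepsilon\to0$ gives $\limsup R_T/\log T\le C$.

**The linear case.** Consider the unrestricted version with $\mu^\circ<\mu^*$. For small $\varepsilon>0$, some simple plan has a rule with gap at most $\mu^\circ-\mu^*+\varepsilon<0$. Outside a rare event, Step 2 then commits to a rule with gap at most $\mu^\circ-\mu^*+\varepsilon+2\delta_k$.

Probes occupy $O(\log^3T)$ of the first $T$ rounds, and no rule has gap below $\mu^\circ-\mu^*$. Hence $R_T/T\to\mu^\circ-\mu^*$.

Both versions are therefore consistent. Theorem 2 supplies the matching lower limits in the logarithmic cases. $\square$
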